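# FUNCTIONAL SPARSITY AND THE ROOT-$n$ BARRIER IN VARYING COEFFICIENT MODELS FOR DENSE LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* With $n$ subjects and about $m$ observations per subject, within-subject correlation ordinarily keeps the squared error of a varying coefficient at order $1/n$, however large $m$ is. We determine when zero regions of unknown location remove this barrier. We assume a fixed number of time-invariant covariates, coefficients with $s$ derivatives, a Gaussian error process of the same smoothness plus measurement error, and well-spread observation times with $n^{1/(2s)}\ll m\ll n^{2s}$. The coefficient of interest is active on a bounded number of intervals of total length at most $\rho$. For every such error covariance, we give upper and lower bounds on the minimax risk that agree up to constants and an arbitrarily small change in $\rho$. The upper bound is attained without knowing the covariance. A companion estimator is sparsistent at a signal threshold that is optimal in the same sense, up to a logarithmic factor. For stationary errors with a positive, monotone spectral density, the risk is $o(1/n)$ if $\rho<1/2$ and the process is deterministic in the sense of Kolmogorov and Krein. It is of order $1/n$ if $\rho>1/2$ or the process is not deterministic. When $\rho<1/2$, polynomial random effects and the squared exponential covariance give the rate $(nm)^{-2s/(2s+1)}$ of independent observations. The Cauchy covariance adds a term whose exponent is a ratio of elliptic integrals.

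*Key words and phrases:* Domain selection, functional sparsity, longitudinal data, minimax rate, within-subject correlation.

## 1. Introduction

We ask how accurately a locally sparse coefficient function, and the periods in which it is active, can be recovered when errors are correlated within subjects. We work with the varying coefficient model (Hastie and Tibshirani (1993))

$$y(t)=\boldsymbol x^T\boldsymbol\beta(t)+Z(t)+\epsilon(t),\qquad t\in[0,1].\tag{1.1}$$

Here $\boldsymbol x$ contains $p$ time-invariant covariates, $Z$ is a subject-specific Gaussian process with covariance $\Gamma$, and $\epsilon$ is Gaussian measurement error. In the terminology of Wang and Kai (2015), *functional sparsity* is *global* when a coefficient vanishes identically, and *local* when it vanishes on some intervals.

Zero regions have mainly been sought as an aid to interpretation. See James, Wang and Zhu (2009) and Zhou, Wang and Wang (2013) for scalar responses, and Kong, Bondell and Wu (2015) for varying coefficients. Our starting point is Tu, Park and Wang (2020), who handled both kinds of sparsity in longitudinal data with one group bridge penalty. Their criterion ignores within-subject correlation, and they left the use of an estimated covariance for later work. Wang et al. (2023) and Fontaine et al. (2026) brought the covariance into the fit. The latter found in simulations that omitting it harms both estimation and support recovery under dense sampling. How much can be gained has remained open.

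The benchmark without sparsity is due to Cai and Yuan (2011). For a mean function with $s$ derivatives, observed at $m$ random times on each of $n$ subjects, the minimax squared error has order

$$r_n+\frac1n,\qquad r_n=(nm)^{-2s/(2s+1)}.\tag{1.2}$$

See also Zhang and Wang (2016) and Gupta and Sriperumbudur (2026). Once $m\gg n^{1/(2s)}$, the second term dominates, and further measurements do not improve the rate. We call this the *root-$n$ barrier*. To our knowledge, no existing result on functional sparsity goes beyond it.

We show that local sparsity can remove the barrier. On a zero region, the least squares estimate of a coefficient is pure error, and this error can be used to predict the error on the active region. The difficulty is that neither the zero region nor the covariance is known.

Our results concern fixed $p$, a process $Z$ with $s$ mean-square derivatives, well-spread observation times with $n^{1/(2s)}\ll m\ll n^{2s}$, and an active region made of boundedly many intervals of total length at most $\rho$. In this setting we express the minimax risk, for every $\Gamma$ and up to an arbitrarily small change in $\rho$, through the error of predicting $Z$ on one part of the domain from the rest. We do the same, up to a logarithmic factor, for the smallest effect that can be separated from zero.

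The formula yields a sharp threshold in $\rho$, below which the risk is $o(1/n)$ and above which it is not. For example, take a random intercept and slope, $s=2$ and $m=n$. The risk has order $n^{-8/5}$ if $\rho<1/2$, and order $n^{-1}$ if $\rho>1/2$. We also prove that, under a common design, no marginal least squares method with preassigned tuning achieves this gain for all rank-one covariances.

The closest earlier result is that of Kotekal and Gao (2023). They found the minimax rate for a sparse vector in equicorrelated Gaussian noise, where strong correlation helps if fewer than half of the coordinates are active. Related majority conditions identify models with finitely many latent factors (Wang et al. (2017)), and Hall and Jin (2010) showed that correlation can help in sparse detection. Here the covariance is unknown and may have infinite rank. The threshold then need not be one half, and new rates appear.

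Section 2 constructs the estimators, and Section 3 states their large-sample properties and the lower bounds. Section 4 evaluates the bounds under several scenarios. The proofs are in the Supplementary Material that follows.

## 2. Methodology

Subject $k=1,\dots,n$ is measured at times $T_k=(t_{k1},\dots,t_{kn_k})$, with $n_k$ of order $m$, and

$$y_k(t_{kl})=\boldsymbol x_k^T\boldsymbol\beta(t_{kl})+Z_k(t_{kl})+\epsilon_{kl}.\tag{2.1}$$

We treat one coefficient at a time and label it $\beta_1$. The other coefficients need not be sparse. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2[0,1]$, and $|S|$ for the length of a set. Let $\|g\|_{(s)}=\max_{0\le j\le s}\|g^{(j)}\|_\infty$, where $s\ge1$ is an integer.

Fix an integer $q\ge1$. Let $\mathcal S(\rho)$ be the family of unions of at most $q$ intervals in $[0,1]$ with total length at most $\rho$. For $0<\rho<1$, the parameter space is

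$$\mathcal F(\rho)=\Big\{\boldsymbol\beta:\ \max_j\|\beta_j\|_{(s)}\le L,\ \ \beta_1=0\text{ outside some }S\in\mathcal S(\rho)\Big\}.$$

It includes the globally sparse case $\beta_1\equiv0$.

### 2.1. Least squares estimation with piecewise polynomials

Divide $[0,1]$ into $K=\lceil(nm)^{1/(2s+1)}\rceil$ equal intervals, called *cells*. Let $\mathbb G$ be the $sK$-dimensional space of functions that are polynomials of degree less than $s$ on each cell. Let $u_k=\Pi_ky_k\in\mathbb G$ be the least squares fit to the data of subject $k$.

Split the subjects into three groups $\mathcal I_0,\mathcal I_1,\mathcal I_2$. For $j=1,2$, regress $u_k$ on $\boldsymbol x_k$ over $k\in\mathcal I_j$, and let $\widetilde\beta^{(j)}\in\mathbb G$ be the coefficient of the first covariate.

### 2.2. Covariance adjustment and sparsity

Suppose first that $Z$ is a random intercept. The error of $\widetilde\beta^{(j)}$ then contains a random constant of size $n^{-1/2}$. Subtracting the average of $\widetilde\beta^{(j)}$ over a zero region removes it. For general $\Gamma$, we learn the appropriate subtraction from group $\mathcal I_0$, in the spirit of the covariance adjustment of Rao (1965).

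For $a\in\mathbb G$, put

$$\widehat Q(a)=\frac1{|\mathcal I_0|}\min_{\boldsymbol\theta\in\mathbb R^p}\sum_{k\in\mathcal I_0}\big(\langle a,u_k\rangle-\boldsymbol x_k^T\boldsymbol\theta\big)^2+\frac{\|a\|_2^2}{m}.\tag{2.2}$$

Let $U$ be a union of cells, and let $\mathbb G_U$ consist of the members of $\mathbb G$ that vanish outside $U$. For $f\in\mathbb G_U$, define

$$\widehat a_U(f)=\arg\min\{\widehat Q(a):a\in\mathbb G,\ a=f\text{ on }U\}.$$

This map is linear in $f$. Hence there is a unique $\widehat\beta^{(j)}_U\in\mathbb G_U$ with

$$\langle f,\widehat\beta_U^{(j)}\rangle=\langle\widehat a_U(f),\widetilde\beta^{(j)}\rangle\qquad\text{for all }f\in\mathbb G_U.\tag{2.3}$$

### 2.3. Selection of the active region

Given a resolution $\delta$, group consecutive cells into *blocks* of $\lfloor K\delta/(2q)\rfloor$ cells. The last block may be shorter. Let $\mathcal C$ consist of the nonempty unions of blocks that form at most $q$ intervals, and let $\mathcal C_\rho=\{S\in\mathcal C:|S|\le\rho+\delta\}$. Every member of $\mathcal S(\rho)$ is contained in a member of $\mathcal C_\rho$.

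If either of two candidates contains the active region, then so does their union. The fit on the union can therefore judge between them. We combine these comparisons by the rule of Birgé (2006).

**Step 1.** Compute $\widehat\beta_S^{(1)}$ and $\widehat\beta^{(2)}_{S\cup S'}$ for $S,S'\in\mathcal C_\rho$.

**Step 2.** Say that $S'$ *beats* $S$ if $\|\widehat\beta^{(2)}_{S\cup S'}-\widehat\beta^{(1)}_{S'}\|_2\le\|\widehat\beta^{(2)}_{S\cup S'}-\widehat\beta^{(1)}_{S}\|_2$.

**Step 3.** Choose $\widehat S\in\mathcal C_\rho$ to minimize $\Delta(S)=\max\{\|\widehat\beta_S^{(1)}-\widehat\beta_{S'}^{(1)}\|_2:S'\text{ beats }S\}$.

**Step 4.** Let $\widehat\beta$ be $\widehat\beta^{(1)}_{\widehat S}$, truncated to $[-n,n]$.

### 2.4. Variance estimation and thresholding

The set $\widehat S$ may still contain zeros of $\beta_1$. To identify all of them, we use a second estimator. Define the inflated standard error

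$$\widehat\tau_U=\frac{\log n}{\sqrt n}\sup_{t\in U}\widehat Q\{\widehat a_U(f_t)\}^{1/2},$$

where $f_t\in\mathbb G$ satisfies $\langle f_t,g\rangle=g(t)$ for all $g\in\mathbb G$. Call $S\in\mathcal C$ *compatible* if

$$\|\widehat\beta^{(1)}_S-\widehat\beta^{(1)}_{S\cup S'}\|_\infty\le2\widehat\tau_{S\cup S'}\qquad\text{for all }S'\in\mathcal C.$$

The set $[0,1]$ is always compatible. Let $\check S$ be a shortest compatible set, and put

$$\check\beta(t)=\widehat\beta^{(1)}_{\check S}(t)\,1\big\{|\widehat\beta^{(1)}_{\check S}(t)|>3\widehat\tau\big\},\qquad\widehat\tau=\max_{S,S'\in\mathcal C_\rho}\widehat\tau_{S\cup S'}.\tag{2.4}$$

Comparisons of this type go back to Lepski (1990) and, for unions of convex classes, to Cai and Low (2004).

### 2.5. Choice of tuning parameters

Both estimators use $s$ and the bounds $q$ and $\rho$. Neither uses $\Gamma$, the measurement error variance, $L$, or the distribution of the observation times. The theory allows any resolution with

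$$\frac{4q}K+\Big(\frac Kn\Big)^{1/(2s)}\le\delta<\rho.\tag{2.5}$$

The left side tends to zero under our assumptions, so a small fixed $\delta$ will do. There are $O(\delta^{-2q})$ candidates, and each fit is a linear problem of dimension at most $sK$. For fixed $q$, the computation takes polynomial time.

## 3. Large-Sample Properties

We let $n\to\infty$ with $p,s,q,\rho,L$ fixed. The positive constants $c_0$, $B_0$ and $\sigma$ below are also fixed.

**(A1)** The covariates and groups are nonrandom, the Euclidean norm of each $\boldsymbol x_k$ is at most $1/c_0$, and $\sum_{k\in\mathcal I_j}\boldsymbol x_k\boldsymbol x_k^T\succeq c_0n\boldsymbol I$ for $j=0,1,2$.

**(A2)** We have $m/n^{1/(2s)}\to\infty$ and $m/n^{2s}\to0$. The schedules $T_k$ are independent and identically distributed (i.i.d.). Almost surely, each interval $I\subset[0,1]$ with $|I|\ge1/(2sK)$ contains between $c_0m|I|$ and $m|I|/c_0$ points of $T_k$.

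**(A3)** The $\epsilon_{kl}$ are i.i.d. $N(0,\sigma^2)$, and the $Z_k$ are i.i.d. copies of a centered Gaussian process $Z$. The schedules, the $Z_k$ and the $\epsilon_{kl}$ are mutually independent. The process $Z$ is $s$ times continuously differentiable in mean square, with $\operatorname{Var}Z^{(j)}(t)\le B_0$ for $0\le j\le s$.

Assumption (A2) covers common and jittered grids. The results also cover $m$ independent times drawn from a density bounded away from zero and infinity, provided that $m/(K\log n)\to\infty$. By Chernoff's inequality, the counting condition then fails with probability smaller than any power of $1/n$, and conditioning on it leaves the schedules i.i.d. The smoothness in (A3) parallels that assumed by Cai and Yuan (2011).

Let $H$ be the reproducing kernel Hilbert space of $\Gamma$. For a finite union of intervals $U$, give $H$ the equivalent norm

$$|h|_U^2=\|h\|_H^2+m\int_{U^c}h^2,$$

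and let $V_U(t,u)$ be the reproducing kernel for this norm. By Lemma 1 below, $V_U$ is the covariance of the error in predicting $Z$ on $U$ after observing it outside $U$ in white noise of variance $1/m$. We regard $V_U$ as an operator on $L_2(U)$, with trace $\operatorname{tr}V_U$ and largest eigenvalue $\|V_U\|$. With suprema over $S,S'\in\mathcal S(\rho)$, define

$$\Psi^\circ(\rho)=\sup_S\operatorname{tr}V_S,\qquad\Psi(\rho)=\Psi^\circ(\rho)+\sup_{S,S'}\|V_{S\cup S'}\|,$$

$$\Psi^\infty(\rho)=\sup_{S,S'}\ \sup_{t\in S\cup S'}V_{S\cup S'}(t,t).$$

These quantities depend on $m$ and $\Gamma$, and $\Psi\le2\Psi^\infty$.

The minimax risk is $R_n(\rho)=\inf_{\widehat g}\sup_{\mathcal F(\rho)}E\|\widehat g-\beta_1\|_2^2$, where the estimator $\widehat g$ may use $\Gamma$. The *oracle risk* $R_n^\circ(\rho)$ is the supremum over $S\in\mathcal S(\rho)$ of the minimax risk when $\beta_1$ is known to vanish outside $S$. In Theorems 1 and 2, the positive constants $c,C$ depend only on $p,s,q,\rho,L,c_0,B_0,\sigma$. In particular, $\Gamma$ may change with $n$.

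**Theorem 1** (Minimax risk)**.** *Suppose that* (A1)–(A3) *and* (2.5) *hold. For all large $n$,*

$$c\Big\{r_n+\frac{\Psi(\rho-\delta)}n\Big\}\le R_n(\rho)\le\sup_{\mathcal F(\rho)}E\|\widehat\beta-\beta_1\|_2^2\le C\Big\{r_n+\log\Big(\frac2\delta\Big)\frac{\Psi(\rho+\delta)}n\Big\}$$

*and*

$$c\Big\{r_n+\frac{\Psi^\circ(\rho-\delta)}n\Big\}\le R^\circ_n(\rho)\le C\Big\{r_n+\frac{\Psi^\circ(\rho+\delta)}n\Big\}.$$

Thus $\Psi/n$ replaces the term $1/n$ in (1.2). The trace in $\Psi$ is the cost of prediction from a known zero region. The other term is the cost of not knowing that region. It involves a set of up to twice the length, but only through the largest eigenvalue.

We turn to domain selection. Put $\tau_n(\rho)=\{r_n+\Psi^\infty(\rho)/n\}^{1/2}$.

**Theorem 2** (Sparsistency)**.** *Suppose that* (A1)–(A3) *and* (2.5) *hold.*

(a) *With probability tending to one, uniformly over $\mathcal F(\rho)$, we have $\check\beta(t)=0$ at every $t$ with $\beta_1(t)=0$, and*
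$$\|\check\beta-\beta_1\|_\infty\le C\tau_n(\rho+\delta)\log n.$$

(b) *For large $n$ and every estimated set $\widehat A$, there is a $\boldsymbol\beta\in\mathcal F(\rho)$ under which*
$$\{t:|\beta_1(t)|\ge c\,\tau_n(\rho-\delta)\}\subset\widehat A\subset\{t:\beta_1(t)\ne0\}$$
*fails with probability at least $1/4$.*

Part (a) needs no lower bound on the signal. The estimator vanishes on the whole zero region, including its boundary. It has the correct sign wherever $|\beta_1|$ exceeds the stated bound.

To see when these rates are faster than root-$n$, define

$$\kappa=\inf\{|\operatorname{supp}h|:h\in H,\ h\neq0\}\in[0,1],$$

where $\operatorname{supp}h$ is the closed support. This is a continuous analog of the spark of a matrix (Donoho and Elad (2003)).

**Theorem 3** (Sharp threshold)**.** *Suppose that* (A1)–(A3) *hold with a fixed covariance $\Gamma\ne0$.*

(a) *If $\rho<\kappa/2$, then $R_n(\rho)$ and $\tau_n(\rho)^2$ are $o(1/n)$ for every $q$. If $\Gamma$ also has finite rank, both are of order $r_n$.*

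(b) *If $\rho>\kappa/2$, then $R_n(\rho)\asymp1/n$ for every sufficiently large $q$, and for every $q$ when $\kappa=1$.*

(c) *The statements about $R_n$ hold for $R_n^\circ$, with the threshold $\kappa$ in place of $\kappa/2$.*

For $\kappa/2<\rho<\kappa$ and large enough $q$, an oracle beats the barrier but no estimator does so uniformly. In this range, no method can have an oracle property that holds uniformly over $\mathcal F(\rho)$, even at the level of rates.

We do not treat the boundary case $\rho=\kappa/2$, time-varying covariates, increasing $p$, or adaptation to $s$.

## 4. Study of Covariance Models

We now evaluate the rates analytically in three scenarios. In each, $\Gamma$ is fixed, and the upper bounds on $R_n$ are attained by $\widehat\beta$ with a small fixed $\delta$.

### Scenario 1: Random effects

Let $Z$ be a nonzero random polynomial of fixed degree, such as a random intercept and slope. Then $H$ consists of polynomials, so $\kappa=1$. Under (A1)–(A3), Theorem 3 gives

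$$R_n(\rho)\asymp\begin{cases}(nm)^{-2s/(2s+1)},&\rho<1/2,\\ n^{-1},&\rho>1/2.\end{cases}$$

The effect of a covariate that is inactive more than half of the time can therefore be estimated as if all $nm$ measurements were independent.

The threshold is not always one half. Let $Z$ be a spline of degree greater than $s$ on $N$ equal knot intervals, with simple knots and nondegenerate Gaussian coefficients. The support of a nonzero spline contains a knot interval, and the first B-spline is supported on exactly one. Hence $\kappa=1/N$, and the threshold is $1/(2N)$.

### Scenario 2: Stationary serial correlation

Let $\Gamma(t,u)=\int e^{i\omega(t-u)}\varphi(\omega)\,d\omega$. By the Kolmogorov–Krein criterion (Dym and McKean (1976)), the process is *deterministic*, meaning that its past determines its future, exactly when

$$\int_0^\infty\frac{\log\varphi(\omega)}{1+\omega^2}\,d\omega=-\infty.\tag{4.1}$$

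For $0<\rho<1/2$ and $0<b<\infty$, put $\zeta_\pm=\tanh\{\pi(1\pm2\rho)/(4b)\}$ and

$$\vartheta(\rho,b)=\frac{F(\zeta_+)}{F(\zeta_-)}\in(0,1),\qquad F(y)=\int_y^1\frac{dv}{\sqrt{(v^2-\zeta_-^2)(1-v^2)}}.\tag{4.2}$$

**Theorem 4** (Stationary errors)**.** *Suppose that* (A1)–(A3) *hold, and that $\varphi$ is fixed, even, positive, and nonincreasing on $[0,\infty)$. The following hold for every $q$.*

(a) *If* (4.1) *fails, then $R_n(\rho)\asymp R_n^\circ(\rho)\asymp1/n$ for every $\rho$. The lower bounds do not require $Z$ to be differentiable.*

(b) *If* (4.1) *holds, then $R_n(\rho)=o(1/n)$ for $\rho<1/2$, and $R_n(\rho)\asymp1/n$ for $\rho>1/2$.*

(c) *Let $\rho<1/2$, and suppose that $-\omega^{-1}\log\varphi(\omega)\to2b\in(0,\infty]$ as $\omega\to\infty$. If $b=\infty$, then $R_n(\rho)\asymp r_n$. If $b<\infty$, then for each $\varepsilon>0$ there are $c,C>0$ such that, for large $n$,*
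$$c\big\{r_n+n^{-1}m^{-\vartheta(\rho,b)-\varepsilon}\big\}\le R_n(\rho)\le C\big\{r_n+n^{-1}m^{-\vartheta(\rho,b)+\varepsilon}\big\}.$$
*In both cases the same conclusion holds for $\tau_n(\rho)^2$.*

The lower bound in (a) applies to every Matérn covariance, including the exponential covariance used in the simulations of Tu, Park and Wang (2020). The squared exponential covariance has $b=\infty$. The Cauchy covariance $\{1+(t-u)^2/(4b^2)\}^{-1}$ lies between these extremes, with exponent $\vartheta(\rho,b)$.

### Scenario 3: Effect of ignoring the correlation

Suppose that all subjects share one nonrandom schedule $(t_l)$. Call an estimator *marginal* if it uses the responses only through the vectors $\sum_k\boldsymbol x_ky_k(t_l)$. Every penalized least squares estimator under working independence, with tuning parameters fixed in advance, is marginal. This includes the estimator of Tu, Park and Wang (2020) with preassigned tuning.

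**Proposition 1.** *Assume* (A1) *and* (A2) *with a common nonrandom schedule, and let $\rho<1/2$. There are two rank-one covariances, satisfying* (A3) *for some $B_0$, with the following properties. Under both, $\widehat\beta$ has maximum risk $O(r_n)$ over $\mathcal F(\rho)$. For large $n$, every marginal estimator has maximum risk at least $c/n$ under one of them.*

## Supplementary Material

Throughout, $n$ is large. In Sections S1–S3, constants depend only on the quantities listed before Theorem 1. Later they may also depend on $\Gamma$ and on fixed auxiliary parameters. By (A2),

$$K=o(n),\qquad K=o(m),\qquad K^{-2s}\asymp\frac K{nm}\asymp r_n=o(1/n),\qquad K^{-2s}\le\frac1m.$$

A variable $\xi$ is *sub-Gaussian with proxy $v$* if $Ee^{\lambda\xi}\le e^{\lambda^2v/2}$ for all real $\lambda$. Let $P$ be the $L_2$ projection onto $\mathbb G$, and put

$$Q(a)=\operatorname{Var}\langle a,Z\rangle+\|a\|_2^2/m.$$

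The members of $H$ are the functions $h(t)=E\{\xi Z(t)\}$, with $\xi$ in the closed linear span of $Z$ and $\|h\|_H^2=E\xi^2$. Consequently,

$$\|h\|_{(s)}\le C\|h\|_H,\qquad\operatorname{Var}\Lambda(Z)=\sup_{\|h\|_H\le1}\Lambda(h)^2,\tag{S.1}$$

for each linear combination $\Lambda$ of point evaluations and $L_2$ inner products. The reproducing property also gives

$$V_U(t,t)=\sup_{|h|_U\le1}h(t)^2,\qquad\langle f,V_Uf\rangle=\sup_{|h|_U\le1}\langle f,h\rangle^2,\qquad\|V_U\|=\sup_{|h|_U\le1}\int_Uh^2.\tag{S.2}$$

### S1. Preliminary lemmas

**Lemma 1.** *For $f\in L_2(U)$,*
$$\langle f,V_Uf\rangle=\min_{a\in L_2(U^c)}\big\{\operatorname{Var}\langle f+a,Z\rangle+\|a\|_2^2/m\big\}.$$

*Proof.* The map $h\mapsto(h,\sqrt m\,h1_{U^c})$ embeds $(H,|\cdot|_U)$ isometrically in $H\oplus L_2(U^c)$. The bounded extensions of $h\mapsto\langle f,h\rangle$ to this direct sum are exactly
$$(h,g)\mapsto\langle f+a,h\rangle-m^{-1/2}\langle a,g\rangle,\qquad a\in L_2(U^c).$$
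By (S.1), the squared norm of such an extension is the expression in braces. The norm of a functional is the least norm of its extensions, so (S.2) gives the result. ∎

**Lemma 2.** (a) *Almost surely, $\|Pg-g\|_\infty+\|\Pi_kg-g\|_\infty\le CK^{-s}\|g\|_{(s)}$ for all $g$.*

(b) *Put $\bar\beta_j=E\,\Pi_k\beta_j$, and define $e_k,\eta_k\in\mathbb G$ by*
$$u_k=\sum_jx_{kj}\bar\beta_j+e_k,\qquad e_k=PZ_k+\eta_k.$$
*For $a\in\mathbb G$, the variables $\langle a,\eta_k\rangle$ and $\langle a,e_k\rangle$ are sub-Gaussian with proxies $C\|a\|_2^2/m$ and $CQ(a)$, respectively.*

*Proof.* Cut a cell $I$ into $2s$ equal pieces. By (A2), we can form at least $cm/K$ disjoint $s$-tuples of observation times, each with one time in every odd-numbered piece. Lagrange interpolation at each tuple, followed by summation, gives

$$\sup_Ig^2\le\frac{CK}m\sum_{l:\,t_{kl}\in I}g(t_{kl})^2,\qquad g\in\mathbb G.\tag{S.3}$$

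A least squares fit does not increase the sum of squares, and $I$ contains at most $Cm/K$ times. Thus $\Pi_k$ is bounded in the supremum norm on each cell. So is $P$, by scaling. Both maps reproduce $\mathbb G$, and Taylor's theorem proves (a).

For (b), write
$$\eta_k=(\Pi_k-P)Z_k+\Pi_k\epsilon_k+\sum_jx_{kj}(\Pi_k\beta_j-\bar\beta_j),$$
and take inner products with $a$. Given $T_k$, the first term is centered Gaussian with variance at most $CK^{-2s}\|a\|_2^2$, by (a) and (S.1). By (S.3), the least squares Gram matrix in an orthonormal basis of $\mathbb G$ is at least $cm\boldsymbol I$. The second term is therefore conditionally centered Gaussian with variance at most $C\|a\|_2^2/m$. The third is centered and bounded by $CK^{-s}\|a\|_2$. Since $K^{-2s}\le1/m$, the claim for $\eta_k$ follows. Adding $\langle a,PZ_k\rangle=\langle a,Z_k\rangle$ gives the claim for $e_k$. ∎

**Lemma 3.** *The event $\mathcal E$ that $cQ\le\widehat Q\le CQ$ on $\mathbb G$ has probability at least $1-Ce^{-cn}$.*

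*Proof.* Consider a matrix $\boldsymbol A$ with at most $n$ rows and $n$ columns. Suppose that its rows are independent and are sub-Gaussian with bounded proxy in every unit direction. Then $\boldsymbol v^T\boldsymbol A\boldsymbol w$ is sub-Gaussian with bounded proxy for unit vectors $\boldsymbol v,\boldsymbol w$. A union bound over two $1/4$-nets, each of size at most $9^n$, gives $\|\boldsymbol A\|\le C\sqrt n$ with probability at least $1-2e^{-n}$.

Apply this in coordinates that are orthonormal for $Q$, and then for $\|\cdot\|_2^2/m$. By Lemma 2, simultaneously for all $a\in\mathbb G$,
$$\sum_{k\in\mathcal I_0}\langle a,e_k\rangle^2\le CnQ(a),\qquad\sum_{k\in\mathcal I_0}\langle a,\eta_k\rangle^2\le Cn\|a\|_2^2/m.$$
Assumption (A1) implies $|\mathcal I_0|\ge cn$, so the first bound gives $\widehat Q\le CQ$.

Let $\boldsymbol R$ be the residual projection for the regression in (2.2), and consider the map $a\mapsto\boldsymbol R(\langle a,Z_k\rangle)_{k\in\mathcal I_0}$. Factor out the null space of $\operatorname{Var}\langle a,Z\rangle$ and choose orthonormal coordinates. The map becomes a standard Gaussian matrix with $|\mathcal I_0|-p$ rows and at most $sK=o(n)$ columns. The least singular value of a standard Gaussian $N\times D$ matrix is at least $\sqrt N-\sqrt D-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek (2001)). Hence, with probability at least $1-Ce^{-cn}$, for all $a$,
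$$cn\operatorname{Var}\langle a,Z\rangle\le2\big\|\boldsymbol R(\langle a,e_k\rangle)_k\big\|^2+2\sum_{k\in\mathcal I_0}\langle a,\eta_k\rangle^2\le Cn\widehat Q(a).$$
Here we used $\boldsymbol R(\langle a,e_k\rangle)_k=\boldsymbol R(\langle a,u_k\rangle)_k$. Finally, $\|a\|_2^2/m\le\widehat Q(a)$. ∎

**Lemma 4.** *Let $U$ be a union of cells, and let $f\in\mathbb G_U$. On $\mathcal E$,*

$$\widehat Q\{\widehat a_U(f)\}\le C\big\{\langle f,V_Uf\rangle+\|f\|_2^2/m\big\}.\tag{S.4}$$

*Suppose also that $\beta_1=0$ outside $U$. Let $j\in\{1,2\}$ and condition on the groups other than $\mathcal I_j$, on which $f$ may depend. Then, on $\mathcal E$, $\langle f,\widehat\beta_U^{(j)}-\bar\beta_1\rangle$ is sub-Gaussian with proxy $C\widehat Q\{\widehat a_U(f)\}/n$.*

*Proof.* Let $a$ attain the minimum in Lemma 1. Then $Pa$ vanishes on $U$. By (S.1) and Lemma 2(a),
$$\operatorname{Var}\langle a-Pa,Z\rangle=\sup_{\|h\|_H\le1}\langle a,h-Ph\rangle^2\le C\|a\|_2^2/m.$$
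Thus $Q(f+Pa)$ is bounded by the right side of (S.4). Moreover, $\widehat Q\{\widehat a_U(f)\}\le\widehat Q(f+Pa)\le CQ(f+Pa)$, which proves (S.4).

By (A1), $\widetilde\beta^{(j)}=\bar\beta_1+\sum_{k\in\mathcal I_j}\alpha_ke_k$, with nonrandom weights satisfying $\sum\alpha_k^2\le C/n$. The fits are made cell by cell, so $\bar\beta_1$ vanishes exactly outside $U$. Hence $\langle\widehat a_U(f),\bar\beta_1\rangle=\langle f,\bar\beta_1\rangle$, and
$$\langle f,\widehat\beta_U^{(j)}-\bar\beta_1\rangle=\sum_{k\in\mathcal I_j}\alpha_k\langle\widehat a_U(f),e_k\rangle.$$
The summands are conditionally independent, and Lemmas 2 and 3 finish the proof. ∎

### S2. Upper bounds in Theorems 1 and 2

Fix $\boldsymbol\beta\in\mathcal F(\rho)$, and choose $S_0\in\mathcal C_\rho$ outside which $\beta_1=0$. By Lemma 2, $\|\bar\beta_1-\beta_1\|_\infty\le CK^{-s}$.

*Theorem 1.* Write $g_S=\widehat\beta_S^{(1)}$ and $d_0=\|g_{S_0}-\bar\beta_1\|_2$. Summing Lemma 4 over an orthonormal basis of $\mathbb G_{S_0}$ gives

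$$E(d_0^21_{\mathcal E})\le\frac Cn\Big(\operatorname{tr}V_{S_0}+\frac Km\Big).\tag{S.5}$$

For $S\in\mathcal C_\rho$, let $f_S\in\mathbb G_{S_0\cup S}$ be the unit vector in the direction of $g_{S_0}-g_S$, or zero if this difference vanishes. Put
$$\xi=\max_{S\in\mathcal C_\rho}\big|\langle f_S,\widehat\beta^{(2)}_{S_0\cup S}-\bar\beta_1\rangle\big|.$$
The directions $f_S$ do not depend on group $\mathcal I_2$, and there are at most $(C/\delta)^{2q}$ of them. Lemma 4 and the sub-Gaussian maximal inequality give

$$E(\xi^21_{\mathcal E})\le\frac{C\log(2/\delta)}n\Big(\max_{S\in\mathcal C_\rho}\|V_{S_0\cup S}\|+\frac1m\Big).\tag{S.6}$$

If $S$ beats $S_0$, expanding the squares in Step 2 shows that
$$\tfrac12\|g_{S_0}-g_S\|_2\le\langle f_S,g_{S_0}-\widehat\beta^{(2)}_{S_0\cup S}\rangle\le d_0+\xi.$$
Thus $\Delta(S_0)\le2(d_0+\xi)$. One of $\widehat S$ and $S_0$ beats the other, so
$$\|g_{\widehat S}-g_{S_0}\|_2\le\max\{\Delta(\widehat S),\Delta(S_0)\}=\Delta(S_0).$$
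It follows that $\|g_{\widehat S}-\beta_1\|_2\le3d_0+2\xi+CK^{-s}$.

Truncation does not increase the loss, and $\mathcal E^c$ contributes at most $Cn^2e^{-cn}=o(r_n)$ to the risk. Since $\log(2/\delta)\le CK$, the bound for $\widehat\beta$ follows from (S.5) and (S.6). The oracle can use the truncated $g_{S_0}$, for which (S.5) suffices. ∎

*Theorem 2(a).* The function $f_t$ is supported on the cell containing $t$. Expansion in Legendre polynomials gives $K\le\|f_t\|_2^2\le CK$. For $h\in H$, we have $\langle f_t,h\rangle=Ph(t)$, which is within $CK^{-s}\|h\|_H$ of $h(t)$. By (2.2), (S.2) and (S.4), on $\mathcal E$,

$$\frac K{nm}\le\frac{\widehat\tau_U^2}{\log^2n}\le C\Big\{r_n+\frac1n\sup_{t\in U}V_U(t,t)\Big\}.\tag{S.7}$$

Also, $\widehat\tau_U$ is nondecreasing in $U$, because enlarging $U$ adds constraints to the definition of $\widehat a_U(f_t)$.

Place $s$ equally spaced nodes inside each cell. The supremum norm of a member of $\mathbb G$ is at most $C$ times its largest absolute value at the nodes. Let $U=S_0\cup S$ with $S\in\mathcal C$. By Lemma 4, the value of $\widehat\beta_U^{(1)}-\bar\beta_1$ at each node is conditionally sub-Gaussian with proxy $C\widehat\tau_U^2/\log^2n$. There are at most $n^C$ pairs of a node and a set. By (S.7), $\|\bar\beta_1-\beta_1\|_\infty\le\widehat\tau_U/2$. Hence, with probability at least $1-Ce^{-cn}-n^Ce^{-c\log^2n}$, the event $\mathcal E$ holds and
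$$\|\widehat\beta^{(1)}_{S_0\cup S}-\beta_1\|_\infty\le\widehat\tau_{S_0\cup S}\qquad\text{for all }S\in\mathcal C.$$

On this event, $S_0$ is compatible, so $\check S\in\mathcal C_\rho$. The compatibility of $\check S$, applied with $S'=S_0$, gives
$$\|\widehat\beta^{(1)}_{\check S}-\beta_1\|_\infty\le3\widehat\tau_{\check S\cup S_0}\le3\widehat\tau.$$
Therefore $\check\beta$ vanishes wherever $\beta_1$ does, and $\|\check\beta-\beta_1\|_\infty\le6\widehat\tau$. Now apply (S.7). ∎

### S3. Lower bounds in Theorems 1 and 2

Set $\beta_2=\dots=\beta_p=0$. Let $\mathrm{KL}(g)$ be the Kullback–Leibler divergence between two laws of the data whose first coefficients differ by $g$. Write $\Gamma_T$ for the covariance matrix of $Z$ at the schedule $T=T_1$. Then
$$\mathrm{KL}(g)=\tfrac12\sum_kx_{k1}^2\;E\big\{g(T)^T(\Gamma_T+\sigma^2\boldsymbol I)^{-1}g(T)\big\}.$$
For $h\in H$ and any vector $\boldsymbol v$, the variance identity in (S.1) gives
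$$\boldsymbol v^Tg(T)\le(\boldsymbol v^T\Gamma_T\boldsymbol v)^{1/2}\|h\|_H+\|\boldsymbol v\|\,\|(g-h)(T)\|.$$
Apply the Cauchy–Schwarz inequality and take $\boldsymbol v=(\Gamma_T+\sigma^2\boldsymbol I)^{-1}g(T)$. We obtain

$$\mathrm{KL}(g)\le Cn\Big\{\|h\|_H^2+E\sum_l(g-h)(t_{1l})^2\Big\},\qquad h\in H.\tag{S.8}$$

This bound does not use the differentiability of $Z$.

Suppose that $0\le\chi\le1$ and that $\chi=1$ within distance $1/K$ of $U$. Then $\chi h-h$ vanishes on every cell that meets $U$. Any other cell $I$ contains at most $Cm/K$ observation times, and comparison with $Ph$ gives
$$\sup_Ih^2\le CK\int_Ih^2+CK^{-2s}\|h\|_H^2.$$
Summing over these cells and using $mK^{-2s}\le1$ in (S.8), we get

$$\mathrm{KL}(\chi h)\le Cn|h|_U^2.\tag{S.9}$$

For $S\in\mathcal S(\rho-\delta)$, mollify an indicator to obtain a smooth function $\chi_S$ with values in $[0,1]$. We take it equal to one within distance $\delta/(4q)\ge1/K$ of $S$ and zero beyond distance $\delta/(2q)$, with $j$th derivative bounded by $C\delta^{-j}$. It vanishes outside a member of $\mathcal S(\rho)$. By (2.5) and (S.1), both $\chi=\chi_S$ and $\chi=(1-\chi_S)\chi_{S'}$ satisfy

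$$\|\chi h\|_{(s)}\le C\delta^{-s}\|h\|_H\le C(n/K)^{1/2}\|h\|_H.\tag{S.10}$$

We use Assouad's lemma in the following form (Tsybakov (2009), Chapter 2). Suppose that $g_1,\dots,g_N$ are orthogonal in $L_2(S)$, that all their subset sums are admissible values of $\beta_1$, and that $\mathrm{KL}(g_j)\le1/2$. Then the minimax risk over these sums is at least $c\sum_j\int_Sg_j^2$. Below, $c_1>0$ is a sufficiently small constant.

*The term $r_n$.* Take a smooth $\psi\neq0$ supported in $(0,1)$, and put $g_j(t)=c_1K^{-s}\psi(Kt-j+1)$ for $1\le j\le\lfloor\rho K\rfloor$. All subset sums are admissible and vanish outside $[0,\rho]$. By (S.8) with $h=0$,
$$\mathrm{KL}(g_j)\le Cc_1^2nmK^{-2s-1}\le1/2.$$
Thus $R_n\ge R_n^\circ\ge cr_n$.

*The trace.* Fix $S\in\mathcal S(\rho-\delta)$, and let $v_1\ge v_2\ge\cdots$ be the positive eigenvalues of $V_S$. The singular value decomposition of the restriction map $(H,|\cdot|_S)\to L_2(S)$ gives functions $h_j$ that are orthonormal for $|\cdot|_S$ and orthogonal in $L_2(S)$, with $\int_Sh_j^2=v_j$.

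Put $g_j=c_1n^{-1/2}\chi_Sh_j$ for $j\le sK$. A subset sum of these $h_j$ has $H$-norm at most $\sqrt{sK}$, so the subset sums of the $g_j$ are admissible by (S.10). They all vanish outside one member of $\mathcal S(\rho)$. By (S.9), $\mathrm{KL}(g_j)\le1/2$. Hence $R_n^\circ\ge cn^{-1}\sum_{j\le sK}v_j$.

By (S.1) and (S.2), $V_S$ is dominated by the restriction of the covariance operator $\Gamma$ to $L_2(S)$. Thus $v_j$ is at most the $j$th eigenvalue of $\Gamma$. Since $P$ has rank $sK$,
$$\sum_{j>sK}v_j\le E\|Z-PZ\|_2^2=\int_0^1\sup_{\|h\|_H\le1}(h-Ph)(t)^2\,dt\le CK^{-2s}.$$
Together with $R_n^\circ\ge cr_n$, this proves the lower bound for the oracle.

*The largest eigenvalue.* Let $S,S'\in\mathcal S(\rho-\delta)$, put $U=S\cup S'$, and take $h$ with $|h|_U\le1$. By (S.10), the two functions

$$g^+=c_1n^{-1/2}\chi_Sh,\qquad g^-=-c_1n^{-1/2}(1-\chi_S)\chi_{S'}h\tag{S.11}$$

are admissible. Their difference is $c_1n^{-1/2}\chi h$, where $\chi=1-(1-\chi_S)(1-\chi_{S'})$ equals one within distance $1/K$ of $U$. By (S.9), the divergence is at most $1/2$. By Pinsker's inequality, the two error probabilities of any test between $g^+$ and $g^-$ sum to at least $1/2$. Therefore $R_n\ge cn^{-1}\int_Uh^2$. Taking suprema and using (S.2) completes the proof of Theorem 1.

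*Theorem 2(b).* Choose $S,S',h$ as above and $t\in S\cup S'$ with $h(t)^2\ge\Psi^\infty(\rho-\delta)/2$. By symmetry, we may assume $t\in S$. In (S.11), we then have $g^-(t)=0$ and $g^+(t)^2\ge c\Psi^\infty(\rho-\delta)/n$. Likewise, the zero function and the first bump in the proof for $r_n$ take the values $0$ and at least $c\sqrt{r_n}$ in absolute value at some point $t$.

Use whichever pair has the larger gap. The inclusions in Theorem 2(b) require $t\in\widehat A$ under one member of the pair and $t\notin\widehat A$ under the other. The two failure probabilities sum to at least $1/2$. ∎

### S4. Proof of Theorem 3

Fix $\ell<\kappa$, and let $\mathcal U$ be the family of unions of at most $2q$ intervals with total length at most $\ell$. We claim that

$$\sup_{U\in\mathcal U}\sup_tV_U(t,t)\to0\qquad\text{as }m\to\infty.\tag{S.12}$$

Otherwise, by (S.2), there are $U_j\in\mathcal U$ and $h_j$ with
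$$\|h_j\|_H\le1,\qquad\int_{U_j^c}h_j^2\to0,\qquad\|h_j\|_\infty\ge\varepsilon>0.$$
Along a subsequence, $h_j$ converges weakly in $H$ to some $h$. By (S.1) and the Arzelà–Ascoli theorem, the convergence is uniform, so $h\ne0$. Along a further subsequence, the endpoints of $U_j$ converge and define a closed set $U\in\mathcal U$. Then $\int_{U^c}h^2=0$, so $|\operatorname{supp}h|\le\ell<\kappa$. This is a contradiction.

If $\Gamma$ has finite rank, the unit sphere of $H$ is compact. The same argument then gives $\int_{U^c}h^2\ge c\|h\|_H^2$ for all $U\in\mathcal U$ and $h\in H$. In this case the supremum in (S.12) is $O(1/m)$.

Part (a) follows from Theorem 1 on taking a small fixed $\delta$ and $\ell=2(\rho+\delta)<\kappa$. For the oracle, take $\ell=\rho+\delta<\kappa$.

Now let $\rho>\kappa/2$. Choose a fixed $\delta>0$ and a nonzero $h\in H$ with $|\operatorname{supp}h|<2(\rho-\delta)$. The support is compact, so it lies in a finite union $U$ of intervals with $|U|\le2(\rho-\delta)$. If $\kappa=1$, take $U=[0,1]$.

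Suppose that $q$ is at least the number of intervals in $U$. Cutting $U$ at the point that halves its length gives two members of $\mathcal S(\rho-\delta)$. Since $|h|_U=\|h\|_H$, we have $\|V_U\|\ge\|h\|_2^2/\|h\|_H^2$ for every $m$. Also, $\Psi\le2\sup_t\Gamma(t,t)$. Theorem 1 now proves (b).

For the oracle with $\rho>\kappa$, choose $h$ and $U$ with $|U|\le\rho-\delta$, and use $\operatorname{tr}V_U\ge\|V_U\|$. ∎

### S5. Proof of Theorem 4

Here $H$ consists of the restrictions to $[0,1]$ of real functions $h(t)=\int e^{i\omega t}\widehat h(\omega)\,d\omega$ with $\int|\widehat h|^2/\varphi<\infty$. The squared norm is the least value of this integral over all such representations.

*Part (a).* We use a classical convolution construction (Ingham (1934)). Put $N_j=\lceil\log\{\varphi(0)/\varphi(2^{j+1})\}\rceil$. Since $\varphi$ is monotone and (4.1) fails, $\sum_jN_j2^{-j}<\infty$.

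For each $j\ge j_0$, take $N_j$ independent uniform variables on $[-e2^{-j},e2^{-j}]$, and add them all. For large $j_0$, the sum lies in an arbitrarily short interval. For $j\ge j_0$ and $2^j\le|\omega|<2^{j+1}$, its characteristic function has modulus at most $e^{-N_j}\le\varphi(\omega)/\varphi(0)$.

Convolve the law of the sum with a narrow smooth density, and translate it. This gives a nonzero smooth $h\in H$ supported in $[0,\rho]$. By (S.8), the admissible functions $0$ and $c_1n^{-1/2}h$ have divergence at most $1/2$. Hence $R_n\ge R_n^\circ\ge c/n$, without any use of the differentiability of $Z$. The upper bound follows from Theorem 1.

*Part (b).* We use the following theorem of Beurling (Koosis (1988), Chapter VII). Let $\nu$ be a finite complex measure on $\mathbb R$ with
$$\int_0^\infty\frac{\log|\nu|([x,\infty))}{1+x^2}\,dx=-\infty.$$
If the Fourier transform of $\nu$ vanishes on an interval of positive length, then $\nu=0$.

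By (A3), $\int(1+\omega^2)\varphi<\infty$, and so $\int\varphi^{1/2}<\infty$. For $h\in H$ and $x\ge0$, it follows that
$$\int_x^\infty|\widehat h|\le\|h\|_H\Big(\int_x^\infty\varphi\Big)^{1/2}\le C\|h\|_H\,\varphi(x)^{1/4}.$$
By (4.1) and Beurling's theorem, no nonzero $h\in H$ vanishes on an interval. Thus $\kappa=1$, and Theorem 3 applies.

*Part (c).* The role of harmonic measure in analytic continuation is classical; see Trefethen (2020). We need its worst value over all positions of the zero region.

Let $D_b=\{z:|\operatorname{Im}z|<b\}$. Its Green function with a real pole $u$ is $G(z-u)$, where
$$G(z)=-\log|\tanh\{\pi z/(4b)\}|.$$
On the real line, $G(x)$ decreases in $|x|$. Moreover, $G(x+iy)\le G(x)$, because
$$|\tanh(\alpha+i\gamma)|^2=\frac{\sinh^2\alpha+\sin^2\gamma}{\sinh^2\alpha+\cos^2\gamma}.$$

For $0<\ell<1$, let $w_{\ell,b}$ be the bounded harmonic function on $D_b\setminus[0,\ell]$ that equals one on $[0,\ell]$ and zero on the edges of the strip. It is continuous in $D_b$, and
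$$w_{\ell,b}(z)=\int G(z-u)\,d\mu(u),$$
where $\mu$ is a positive multiple of the Green equilibrium measure of $[0,\ell]$ (Saff and Totik (1997), Section II.5). This measure is finite and has no atoms.

We first check that

$$w_{1-2\rho,b}(1)=\vartheta(\rho,b).\tag{S.13}$$

With $\ell=1-2\rho$, the map $z\mapsto\tanh\{\pi(z-\ell/2)/(2b)\}$ takes the upper half of $D_b$ onto the upper half-plane. It sends $[0,\ell]$ to $[-\zeta_-,\zeta_-]$, the point $1$ to $\zeta_+$, and the upper edge to the complement of $[-1,1]$ in the extended real line. The Schwarz–Christoffel integral with the integrand in (4.2) maps this half-plane onto a rectangle. On the rectangle, the function equals one and zero on two opposite sides. By symmetry, it has zero normal derivative on the other two. It is therefore linear, which proves (S.13).

Formula (4.2) shows that $\vartheta$ is continuous. As $b\to\infty$, $F(\zeta_-)\to\infty$ while $F(\zeta_-)-F(\zeta_+)$ stays bounded, so $\vartheta\to1$.

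**Lemma 5.** *Let $h$ be holomorphic in $D_b$ with $|h|\le1$, and let $0<\varepsilon<1$. If $A=\{t\in[0,1]:|h(t)|\le\varepsilon\}$ has length at least $\ell$, then $|h|\le\varepsilon^{w_{\ell,b}(1)}$ on $[0,1]$.*

*Proof.* We first bound $h(1)$, and may assume that $1\notin A$. The argument is a rearrangement in the spirit of Beurling's estimates of harmonic measure.

Put $\lambda(x)=|A\cap(-\infty,x]|$, and let $J(u)=\min\{x:\lambda(x)=u\}$ for $0<u\le\ell$. Then $J(u)\in A$ and $u\le J(u)\le1$. Define
$$W(z)=\int G\{z-J(u)\}\,d\mu(u).$$
Since $\lambda$ is 1-Lipschitz, $|x-J(u)|\ge|\min\{\lambda(x),\ell\}-u|$ for real $x$. The monotonicity properties of $G$ then give
$$W(x+iy)\le w_{\ell,b}(\min\{\lambda(x),\ell\})=1,\qquad W(1)\ge w_{\ell,b}(1).$$

The function $\log|h|+W\log(1/\varepsilon)$ is subharmonic and bounded above in $D_b\setminus A$. Its upper limit is nonpositive on $A$, on the edges, and at infinity. By the maximum principle, it is nonpositive at $z=1$, as required.

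For general $t$, the set $A$ occupies a fraction at least $\ell$ of a nondegenerate interval $[0,t]$ or $[t,1]$. Apply the first case to $h(tz)$ or $h\{1-(1-t)z\}$, respectively. Both affine maps send $D_b$ into itself. ∎

We now show that, for $b<\infty$ and every $0<\rho<1/2$,

$$\Psi(\rho)=m^{-\vartheta(\rho,b)+o(1)},\qquad\Psi^\infty(\rho)=m^{-\vartheta(\rho,b)+o(1)}.\tag{S.14}$$

Put $\ell=1-2\rho$, and fix a small $\eta>0$.

For the upper bounds, let $|U|\le2\rho$, $|h|_U\le1$ and $0<b'<b$. By the Cauchy–Schwarz inequality, $h$ extends to $D_{b'}$ with
$$|h|^2\le\int e^{2b'|\omega|}\varphi(\omega)\,d\omega<\infty.$$
By Markov's inequality, $h^2\le1/(\eta m)$ on a subset of $[0,1]$ of length at least $\ell-\eta$. Lemma 5 and (S.2) give

$$\Psi(\rho)\le2\Psi^\infty(\rho)\le Cm^{-w_{\ell-\eta,b'}(1)}.\tag{S.15}$$

Letting $\eta\downarrow0$ and $b'\uparrow b$ proves the upper bounds in (S.14).

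For the lower bounds, take $U=[\ell,1]$, which is a union of two intervals of length $\rho$. Fix $b<b_1<b_2$. Let $\mu$ be the measure representing $w=w_{\ell,b_2}$, and let $M$ be its mass. Choose points $z_{N1},\dots,z_{NN}\in[0,\ell]$ whose empirical distribution converges weakly to $\mu/M$, and set
$$h_N(z)=e^{-z^2}\prod_{j=1}^N\tanh\frac{\pi(z-z_{Nj})}{4b_2}.$$
Then $|h_N(z)|\le|e^{-z^2}|$ in $D_{b_2}$. Shifting the contour gives $|\widehat h_N(\omega)|\le Ce^{-b_1|\omega|}$, and hence $\|h_N\|_H\le C$ uniformly in $N$.

By weak convergence, $(M/N)\log|h_N|\to-w$ uniformly on compact subsets of $D_{b_2}\setminus[0,\ell]$. Take a contour around $[0,\ell]$ on which $w>1-\eta$. The maximum modulus principle gives $|h_N|\le e^{-(1-\eta)N/M}$ on $[0,\ell]$ for large $N$. With
$$N=\Big\lceil\frac{M\log m}{2(1-\eta)}\Big\rceil,$$
we therefore have $|h_N|_U\le C$.

On a fixed subinterval of $(\ell,1]$ ending at $1$, we have $w<w(1)+\eta$. There, $h_N^2\ge cm^{-\{w(1)+\eta\}/(1-\eta)}$ for large $m$. By (S.2), $\|V_U\|$ obeys a lower bound of the same form, and so do $\Psi(\rho)$ and $\Psi^\infty(\rho)$. Letting $\eta\downarrow0$ and $b_2\downarrow b$ completes the proof of (S.14).

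For $b<\infty$, part (c) follows from (S.14), the continuity of $\vartheta$, and Theorem 1 with a small fixed $\delta$. For $b=\infty$, let $b'\to\infty$ in (S.15). This gives $\Psi^\infty(\rho')\le m^{-1+o(1)}$ for every $\rho'<1/2$. Since $K\ge m^{1/(2s+1)}$, we have $\Psi^\infty(\rho')/n=o(r_n)$, and Theorem 1 applies again. ∎

### S6. Proof of Proposition 1

Let $\psi\ge0$ be a nonzero smooth function supported in $[0,\rho]$. For $\nu=0,1$, put
$$\Gamma_\nu(t,u)=\{1+\nu\psi(t)\}\{1+\nu\psi(u)\}.$$
Both covariances have rank one and $\kappa=1$. The claim about $\widehat\beta$ follows from Theorem 1 and Section S4.

Take $\boldsymbol\beta=\boldsymbol\theta\psi$, with $\boldsymbol\theta$ uniform on $n^{-1/2}[-2,2]^p$. These functions lie in $\mathcal F(\rho)$ for large $n$. Let $\boldsymbol M=\sum_k\boldsymbol x_k\boldsymbol x_k^T$. Under $\Gamma_\nu$,
$$\boldsymbol M^{-1}\sum_k\boldsymbol x_ky_k(t_l)=\boldsymbol\xi+\boldsymbol w\psi(t_l)+\boldsymbol e_l,\qquad\boldsymbol w=\boldsymbol\theta+\nu\boldsymbol\xi,$$
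where $\boldsymbol\xi\sim N(0,\boldsymbol M^{-1})$ is independent of $\boldsymbol\theta$. The vectors $\boldsymbol e_l$ are independent of $(\boldsymbol\xi,\boldsymbol\theta)$, and their law does not depend on $\nu$.

A marginal estimator is thus the same function of $(\boldsymbol\xi,\boldsymbol w,(\boldsymbol e_l))$ under both covariances. By (A1), the density of $\sqrt n(\boldsymbol\xi,\boldsymbol w)$ is at least $c$ on $[-1,1]^{2p}$ under both. The target is $(w_1-\nu\xi_1)\psi$, so at each point the two squared losses sum to at least $\xi_1^2\|\psi\|_2^2/2$. Integrating over the cube shows that the two Bayes risks sum to at least $c/n$. ∎
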